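\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[The Physarum dynamics at positive temperature]{On the Stopping Time of the Physarum Dynamics\\ at Positive Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Physarum dynamics solves a linear program (LP) with positive costs by adapting the conductances of a generalized electrical network. It approaches the optimal cost within a time bound that does not involve the constraint matrix, but it never reaches a vertex. We ask what happens when the resistors carry thermal noise at temperature $T>0$. We show that the dynamics then stops at a vertex, after expected time $O((1+M)\ln(2+\min\{d,\Delta\}))$, for every constraint matrix and every feasible start. Here $d$ is the dimension of the feasible region, and $M$ and $\Delta$ are the initial cost and optimality gap in units of $T$. The linear dependence on $M$ is optimal. The quality of the final vertex is far less robust than the stopping time. A temperature doubly exponentially small in the input length guarantees near-optimality, and is necessary already for a shortest path problem with six edges.
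\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
The slime mold \emph{Physarum polycephalum} thickens the tubes that carry much flow and lets the others decay. The standard model of this behavior \cite{TKN} treats the tubes as resistors with adjustable conductances. It provably finds shortest paths \cite{BMV}, and its directed version solves any linear program with positive costs \cite{JZ,SV}. Bonifaci \cite{Bon} showed that, from a feasible start, the time to approximate optimality is controlled by a dimensionless potential in which the constraint matrix does not appear.

That result concerns the cost of the solution. No tube ever disappears, so the dynamics never commits to a path or, in general, to a vertex of the feasible region. If two vertices have almost the same cost, it may hesitate between them for an arbitrarily long time.

The electrical model itself suggests a way of ending the hesitation. A resistor at positive temperature produces a random current, with variance proportional to its conductance \cite{Nyq}. Suppose that the tubes respond to this current as they do to any other. Does the dynamics then reach a vertex? Is the time it takes still independent of the constraint matrix? And is the vertex a good one?

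We answer the first two questions affirmatively, and we determine how low the temperature must be for the third answer to be affirmative as well.

\subsection{Linear programming and the thermal Physarum dynamics}
Let $A\in\R^{N\times E}$ have full row rank, and let $b\in\R^N\setminus\{0\}$ and $c\in\R^E_{>0}$. We consider the problem
\begin{equation}\label{eq:LP}
\min\{\cost(x): x\in P\},\qquad \cost(x):=c^\top x,\quad P:=\{x\ge0: Ax=b\}.
\end{equation}
We assume $P\neq\emptyset$, and write $d$ for the dimension of $P$, $x^*$ for an optimal solution, and $\opt>0$ for its cost. For $x>0$, put
\[
C:=\Diag(x_j/c_j),\quad L:=ACA^\top,\quad q:=CA^\top L^{-1}b,\quad \Sigma:=C-CA^\top L^{-1}AC .
\]
The Physarum dynamics is $\dot x=q-x$. The \emph{thermal Physarum dynamics} at temperature $T>0$ is the It\^o equation
\begin{equation}\label{eq:sde}
dx=(q-x)\,dt+\sqrt{2T}\,\Sigma^{1/2}\,dB,\qquad x(0)=s\in P,
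\end{equation}
where $B$ is a standard Brownian motion in $\R^E$. The last term is the Johnson--Nyquist noise of the flow $q$; see Section \ref{sec:network}. Since $A\Sigma=0$, it preserves feasibility. A variable that reaches zero is deleted, and the dynamics continues on the remaining LP. At a vertex both terms vanish. We denote by $\tau$ the first time at which $x(t)$ is a vertex, and we set
\[
M:=\frac{\cost(s)}{T},\qquad \Delta:=\frac{\cost(s)-\opt}{T}.
\]

\subsection{Our contribution}
Our main result bounds the stopping time without reference to the subdeterminants of $A$, the number of variables, the differences between vertex costs, or the distance from $s$ to the boundary.

\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ such that, for every LP \eqref{eq:LP}, every $s\in P$ and every $T>0$,
\[
\Ex\tau\le K_0\,(1+M)\,\ln\bigl(2+\min\{d,\Delta\}\bigr).
\]
Moreover, $\Ex\,\cost(x(\tau))\le\cost(s)$, and $\Pr[\cost(x(\tau))\ge\cost(s)+yT]\le e^{-y}$ for all $y>0$.
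\end{theorem}

Since $\Delta\le M$, the stopping time is bounded in terms of $M$ alone. For $M\ge1$ the bound is $O(M)$ whenever $d$ or $\Delta$ is bounded, and Theorem \ref{thm:ties} below shows that this order cannot be improved. We do not know whether the logarithm is needed when both $d$ and $\Delta$ are large.

We next consider the quality of the vertex. Following \cite{Bon}, let $\xi_j:=c_jx_j/\cost(x)$, $\xi^*_j:=c_jx_j^*/\opt$, and
\[
\Phi(x):=\ln\frac{\cost(x)}{\opt}+\KL(\xi^*,\xi),
\]
where $\KL$ is the relative entropy.

\begin{theorem}\label{thm:cost}
\leavevmode
\begin{enumerate}
\item[(a)] Let $s>0$ be feasible, let $\eps,\eta\in(0,1)$, and let $\beta$ be the smallest nonzero entry of $\xi^*$. If
\[
T\le\frac{\eps\eta\beta}{6}\exp\Bigl(-\frac{\Phi(s)}{\eta\beta}\Bigr)\,\opt,
\]
then, with probability at least $1-2\eta$, we have $\cost(x(t))\le(1+2\eps)\opt$ for all $t\ge 2\Phi(s)/(\eps\eta)$.
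\item[(b)] For all large $m$, there are a shortest path instance with six edges and a feasible start $s>0$, of encoding length $O(m)$, such that $\Phi(s)=O(1)$, $\opt=2+4^{-m}$, and
\[
\Pr[\cost(x(\tau))\ge3]\ge1-O(2^{-m})\qquad\text{for every }T\in[\exp(-2^m),1].
\]
\end{enumerate}
\end{theorem}

If the LP and $s$ have encoding length $m$ and $x^*$ is a vertex, then $\Phi(s)$ and $\ln(1/\beta)$ are polynomial in $m$. For fixed $\eps$ and $\eta$, part (a) therefore asks for $T\le\exp(-2^{\mathrm{poly}(m)})$, and part (b) shows that a double exponential cannot be avoided.

Finally, we obtain nearly sharp constants when the noise has only a tie to break. Let $F(x)$ be the smallest face of $P$ containing $x$, and let $\dim(x)$ be its dimension.

\begin{theorem}\label{thm:ties}
Suppose that the cost is constant on $F(s)$. Then $\Ex\,x(\tau)=s$,
\[
\Ex\tau\le1.26\,M,\qquad\text{and}\qquad \Ex\dim(x(t))\le 5M/t\quad\text{for all }t>0.
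\]
For the unit simplex in $\R^n$, with unit costs and uniform start, $\Ex\tau=M(n-1)\ln\frac n{n-1}$. This equals $M\ln2$ for $n=2$ and tends to $M$ as $n\to\infty$.
\end{theorem}

All our statements concern continuous time. We make no claim about the arithmetic cost of simulating \eqref{eq:sde}.

\subsection{Related work}
Straszak and Vishnoi \cite{SV} proved existence and convergence for the noiseless dynamics, and identified it on $P$ with a gradient flow in the Hessian metric of a weighted entropy. Their time bounds, and the bounds of Becker et al.\ \cite{BBKKM} for the discretization, involve the subdeterminants of $A$. The result closest to ours is the following.

\begin{theorem}[{\cite{Bon}}]\label{thm:bon}
Let $T=0$, let $s>0$ be feasible, and let $\eps\in(0,1)$. Then $\cost(x(t))\le(1+\eps)\opt$ for all $t\ge t_\eps:=6\Phi(s)/\eps$.
\end{theorem}

By Theorem \ref{thm:cost}(b), an extremely weak noise can destroy this guarantee. The guarantee does survive if the noise is switched on afterwards.

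\begin{corollary}
Run the noiseless dynamics until time $t_\eps$, and then set $T=\eps\,\cost(x(t_\eps))$. After a further expected time $O(1/\eps)$, the dynamics stops at a vertex whose expected cost is at most $(1+\eps)\opt$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} from $x(t_\eps)$, where $M=1/\eps$ and $\Delta\le1$.
\end{proof}

Noise was added to slime mold models by Meyer, Ansorge and Nakagaki \cite{MAN} and by Folz, Mehlhorn and Morigi \cite{FMM}, to study decisions in changing environments and the network topologies that emerge. We know of no earlier bound on the time at which a Physarum dynamics reaches a vertex of a general LP.

On the unit simplex with unit costs, \eqref{eq:sde} is the neutral Wright--Fisher diffusion. Its mean fixation time is classical \cite{Lit}, and so is the $1/t$ decay of the number of surviving types, which is explained by Kingman's coalescent \cite{Kin}. Multilocus versions live on products of simplices \cite{AEK}. Theorem \ref{thm:ties} extends both laws, as upper bounds, to arbitrary linear constraints.

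Random walks that stick to the faces of a polytope are also used for rounding \cite{LM,ABG}. Langevin diffusions in barrier metrics \cite{CGL,ChP} use noise of a similar kind to ours, together with a correction to the drift that makes a Gibbs measure stationary. Our use of the It\^o convention without such a correction is a modeling choice: it keeps the drift equal to $q-x$.

Our proofs borrow the relative entropy potentials of \cite{SV,Bon}, the exponential martingale behind Kimura's fixation formula \cite{Kim}, the concavity of resistance functions \cite{SH}, and Lewis weights \cite{Lew,CP}.

\subsection{Organization of the paper}
Section \ref{sec:basic} constructs the process and collects its basic properties. Section \ref{sec:vertex} proves Theorem \ref{thm:main}, and Section \ref{sec:cost} proves Theorem \ref{thm:cost}. Section \ref{sec:ties} treats ties and the unit simplex.

\section{Basic properties of the dynamics}\label{sec:basic}
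\subsection{Notation}
For every $x\ge0$, feasible or not, define $\Sigma(x):=C^{1/2}\Pi C^{1/2}$, where $\Pi$ is the orthogonal projection onto $\ker(AC^{1/2})$. For $x>0$ this is the matrix defined above, and otherwise it amounts to deleting the zero variables. For feasible $x$ we have $q-x=-\Sigma c$, because $Cc=x$.

Replacing $x_j$ by $c_jx_j/T$, and rescaling the columns of $A$ accordingly, turns \eqref{eq:sde} into
\begin{equation}\label{eq:norm}
dx=-\Sigma(x)\one\,dt+\sqrt2\,\Sigma(x)^{1/2}\,dB
\end{equation}
and leaves time unchanged. \emph{Except in Section \ref{sec:network} and in the proof of Theorem \ref{thm:cost}(b), we therefore assume $c=\one$ and $T=1$.} We write
\[
z(x):=\one^\top x,\qquad \sigma^2(x):=\one^\top\Sigma(x)\one,\qquad g(x):=z(x)-\min_{F(x)}z .
\]
Thus $z(s)=M$ and $g(s)\le\Delta$. The generator of \eqref{eq:norm} is
\[
\gen f=\tr(\Sigma\nabla^2f)-\one^\top\Sigma\nabla f,
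\]
where derivatives are taken only in the variables of $\supp x$.

Let $X:=\Diag(x)$, with pseudoinverse $X^+$, and let
\[
W(x):=\{w\in\ker A:\supp w\subseteq\supp x\},\qquad \|w\|_x^2:=w^\top X^+w.
\]
For $x\in P$, the space $W(x)$ is the direction space of $F(x)$. The unnormalized relative entropy is
\[
D(a,x):=\sum_j\bigl(a_j\ln(a_j/x_j)-a_j+x_j\bigr),
\]
with the convention that $a_j\ln(a_j/x_j)=0$ if $a_j=0$. Each summand is nonnegative.

\subsection{Intuition: The network case}\label{sec:network}
Let $A$ be the incidence matrix of a connected graph with one node grounded, so that edge $j$ is a resistor of resistance $c_j/x_j$. Nyquist's law places in parallel with it a white noise current source of intensity $2Tx_j/c_j$. The charge crossing the edges in time $dt$ is then $dQ=CA^\top d\pi+\sqrt{2TC}\,dB$, where $\pi$ is the time integral of the node potentials. Kirchhoff's law $A\,dQ=b\,dt$ determines $d\pi$, and gives
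\[
dQ=q\,dt+(I-CA^\top L^{-1}A)\sqrt{2TC}\,dB .
\]
The last term has covariance $2T\Sigma\,dt$. Hence \eqref{eq:sde} is the usual adaptation rule $dx=dQ-x\,dt$.

If $R_j$ is the effective resistance between the ends of $j$ in the rest of the network, the rule for parallel resistors gives
\begin{equation}\label{eq:loop}
\Sigma_{jj}=\frac1{R_j+c_j/x_j}.
\end{equation}
The number $\dim(x)$ counts the independent cycles among the surviving edges, so $\tau$ is the time at which these edges first form a forest.

\subsection{Basic properties}
\begin{lemma}\label{lem:sigma}
The map $x\mapsto\Sigma(x)$ on $\R^E_{\ge0}$ is positively homogeneous, and it is monotone and concave in the semidefinite order. Moreover, $0\preceq\Sigma\preceq X$. If the columns of $Z$ form a basis of $W(x)$, then
\begin{equation}\label{eq:Z}
\Sigma=Z(Z^\top X^+Z)^{-1}Z^\top .
\end{equation}
Consequently, for $w\in W(x)$ and $\theta\in\R^E$,
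\begin{equation}\label{eq:ids}
\tr(X^+\Sigma)=\dim W(x),\qquad \Sigma X^+w=w,\qquad (\theta^\top w)^2\le(\theta^\top\Sigma\theta)\,\|w\|_x^2 .
\end{equation}
\end{lemma}
\begin{proof}
The norm of $\Pi X^{1/2}\theta$ is the distance from $X^{1/2}\theta$ to the range of $X^{1/2}A^\top$. Hence
\[
\theta^\top\Sigma\theta=\min_y\sum_jx_j(\theta-A^\top y)_j^2,
\]
which gives the first claims. The space $\ker(AX^{1/2})$ is the orthogonal sum of $(X^+)^{1/2}W(x)$ and $\ker X$, which gives \eqref{eq:Z} and the two identities. The inequality is Cauchy--Schwarz applied to $\theta^\top w=\theta^\top\Sigma X^+w$.
\end{proof}

We can now construct the process. By \eqref{eq:Z}, on the relative interior of a face the matrix $\Sigma$ is smooth and has constant range, so $\Sigma^{1/2}$ is smooth too. Hence \eqref{eq:norm} has a unique strong solution until it leaves every compact subset of this relative interior. Since $\Sigma\preceq X$, the coefficients grow at most linearly. If the exit time is finite, the path is therefore bounded, both integrals in \eqref{eq:norm} converge, and the path has a limit in a proper subface. We restart it there. There are at most $d$ restarts, and the result is a continuous strong Markov process in $P$.

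We use Dynkin's formula in the following form.

\begin{lemma}\label{lem:dynkin}
Suppose that, up to a stopping time $\rho$, the process stays in a closed set on which $f$ is continuous, nonnegative, and smooth along the relative interior of each face. Suppose that $\gen f\le\alpha_+-\alpha_-$ before $\rho$, where $\alpha_\pm\ge0$. Then for every $t$,
\[
\Ex f(x(t\wedge\rho))+\Ex\int_0^{t\wedge\rho}\alpha_-\le f(s)+\Ex\int_0^{t\wedge\rho}\alpha_+ .
\]
\end{lemma}
\begin{proof}
Apply It\^o's formula to the stay in one face, stopped on leaving a compact subset of the relative interior. Exhaust the relative interior, using Fatou's lemma for $f$ and monotone convergence for the integrals. Then chain the inequalities for the successive faces.
\end{proof}

\begin{lemma}\label{lem:z}
\leavevmode
\begin{enumerate}
\item[(a)] If $z(x(t))\ge z(s)-y$ up to a stopping time $\rho$, then $\Ex\int_0^\rho\sigma^2dt\le y$. In particular, $\Ex\int_0^\infty\sigma^2dt\le g(s)$.
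\item[(b)] $\Ex z(x(t))\le z(s)$, and $\Pr[\sup_tz(x(t))\ge z(s)+y]\le e^{-y}$ for $y>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\gen z=-\sigma^2$ and $\gen e^z=0$. Part (a) is Lemma \ref{lem:dynkin} for $f=z-z(s)+y$. Part (b) holds because $z$ and $e^z$ are nonnegative supermartingales.
\end{proof}

\section{Convergence to a vertex}\label{sec:vertex}
We first keep the cost below a ceiling. Fix $H\ge z(s)$, and let $\zeta$ be the first time at which $x(t)$ is a vertex or $z(x(t))\ge H$. Progress is measured by
\[
\Psi(x):=\max\{\dim(x),g(x)\},\qquad \rho_K:=\zeta\wedge\inf\{t:\Psi(x(t))\le K\}.
\]
The function $\Psi$ is lower semicontinuous on $P$, and $\Psi(x)<1$ exactly when $x$ is a vertex. We show that $\Psi$ halves in expected time $O(H)$. We then give two shortcuts, each of which brings $\Psi$ down from an arbitrarily large value in expected time $O(H)$.

\subsection{Halving the potential}
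We need a measure of distance to the boundary that does not suffer from the conditioning of $A$. It comes from the following theorem of Lewis \cite{Lew}; see \cite[Definition 2.2 and Corollary 3.4]{CP}, with $p=1$. \emph{If a matrix $Z$ has full column rank and nonzero rows $Z_j$, then there are weights $\lambda_j>0$ such that $Z_j(Z^\top\Diag(\lambda)^{-1}Z)^{-1}Z_j^\top=\lambda_j^2$ for all $j$.}

\begin{lemma}\label{lem:lewis}
Let $k=\dim(s)\ge1$, and let $J$ be the set of variables that are not constant on $F(s)$. There is $\lambda\ge0$ with support $J$ such that $\Sigma(\lambda)_{jj}=\lambda_j^2$, $\one^\top\lambda=k$, and
\[
|w_j|\le\lambda_j\|w\|_\lambda,\qquad\|w\|_\lambda\le\|w\|_1\qquad\text{for all }w\in W(s).
\]
\end{lemma}
\begin{proof}
Apply Lewis's theorem to the rows indexed by $J$ of a basis matrix of $W(s)$; the other rows are zero. Then $W(\lambda)=W(s)$, and \eqref{eq:Z} gives $\Sigma(\lambda)_{jj}=\lambda_j^2$. The trace identity in \eqref{eq:ids} gives $\one^\top\lambda=k$, and the inequality in \eqref{eq:ids} gives the bound on $|w_j|$. Finally, $\|w\|_\lambda^2=\sum_{j\in J}w_j^2/\lambda_j\le\|w\|_1\|w\|_\lambda$.
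\end{proof}

The next lemma expresses a dichotomy. Near the boundary the noise quickly deletes a variable, unless the drift prevents this by lowering the cost. Away from the boundary, a large gap forces the cost to fall.

\begin{lemma}\label{lem:face}
Let $K>0$, and let $\rho\le\rho_K$ be a stopping time before which the process stays in the relative interior of $F(s)$. Then
\[
\Ex\rho\le\frac HK\Bigl(2+5\,\Ex\int_0^\rho\sigma^2dt\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume $k=\dim(s)\ge1$. Take $\lambda$ from Lemma \ref{lem:lewis}, and put
\[
u(x):=\min_{j\in J}x_j/\lambda_j,\qquad U:=H/K.
\]

\emph{Times at which $u\ge U$.} Since $x\ge u\lambda$, we have $k\le z/u\le K$. As $\Psi>K$, it follows that $g>K$. Let $w$ be the difference between $x$ and a minimizer of $z$ on $F(s)$. Then $\one^\top w=g$, and $\|w\|_x^2\le\|w\|_\lambda^2/u\le\|w\|_1^2/U\le4H^2/U$. By \eqref{eq:ids},
\[
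\sigma^2\ge\frac{K^2U}{4H^2}=\frac1{4U}.
\]
These times therefore have total length at most $4U\int_0^\rho\sigma^2dt$.

\emph{Times at which $u<U$.} Let $j=j(t)$ be the first index attaining the minimum that defines $u$, and put $v^2:=\Sigma_{jj}/\lambda_j^2$. Monotonicity and homogeneity give $\Sigma(x)\succeq u\Sigma(\lambda)$, so
\begin{equation}\label{eq:feller}
v^2\ge u .
\end{equation}
By repeated use of Tanaka's formula \cite[Chapter VI]{RY}, $du$ equals $dx_j/\lambda_j$ minus the differential of a nondecreasing process. Hence $d\langle u\rangle=2v^2dt$. By Cauchy--Schwarz, the drift of $x_j/\lambda_j$ is at most $v\sigma$.

Define $\phi(r):=r+r\ln(U/r)$ for $0<r\le U$, and $\phi(r):=U$ for $r\ge U$. Then $\phi$ is nondecreasing and $0\le\phi\le U$. Its derivative is locally Lipschitz on $(0,\infty)$, so It\^o's formula applies. Apart from a nonincreasing term, $\phi(u)$ has drift zero when $u\ge U$. When $u<U$, its drift is at most
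\[
-\frac{v^2}u+v\sigma\ln\frac Uu\le-\frac{v^2}{2u}+\frac{\sigma^2}2\,u\ln^2\frac Uu\le-\frac12+\frac{U\sigma^2}2 .
\]
Here we used \eqref{eq:feller} and the inequality $r\ln^2(U/r)\le U$ for $0<r\le U$. Localizing as in Lemma \ref{lem:dynkin}, we find that the expected time with $u<U$ is at most $2U+U\,\Ex\int_0^\rho\sigma^2dt$. Adding the two bounds proves the claim.
\end{proof}

\begin{corollary}\label{cor:halve}
If $\Psi(s)\le K$ and $K\ge1$, then $\Ex\zeta\le14H\lceil\log_2(2K)\rceil$.
\end{corollary}
\begin{proof}
The process visits at most $\dim(s)$ faces of positive dimension. Apply Lemma \ref{lem:face} on entering each of them, and use Lemma \ref{lem:z}(a). For any $K'>0$, this gives
\[
\Ex\rho_{K'}\le\frac H{K'}\bigl(2\dim(s)+5g(s)\bigr)\le\frac{7H\Psi(s)}{K'}.
\]
Passing from $\Psi\le2K'$ to $\Psi\le K'$ thus takes expected time at most $14H$. Iterate until $\Psi\le1/2$.
\end{proof}

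\subsection{Large gaps}
In \cite{Bon}, the relative entropy from an optimal point is used to show that the cost falls. We use the relative entropy from a \emph{worst} point to show that the process cannot stay long in a face that contains points much more expensive than the current one.

Let $a$ maximize $z$ on the compact set $F(s)\cap\{z\le H\}$, and call $\gamma(x):=z(a)-z(x)$ the \emph{depth} of $x$ in this face.

\begin{lemma}\label{lem:deep}
Let $\Gamma\ge1$. The expected time before $\zeta$ that the process spends in the relative interior of $F(s)$ at depth at least $\Gamma$ is at most $2H/\sqrt\Gamma$.
\end{lemma}
\begin{proof}
Let $x$ be in the relative interior, with $z(x)\le H$, so that $\gamma\ge0$. Put $D:=D(a,x)$, $w:=a-x\in W(x)$, $\chi:=\|w\|_x^2$, and $y_j:=w_j/x_j$ for $j\in\supp x$. Since $\nabla D=-X^+w$, the identities \eqref{eq:ids} give
\[
\nabla D^\top\Sigma\nabla D=\chi,\qquad \gen D=\gamma+\kappa,\quad\text{where }\kappa:=\sum_ja_j\Sigma_{jj}/x_j^2 .
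\]
Note that $\sum_ja_jy_j=\sum_jx_j(y_j+y_j^2)=\gamma+\chi$. By \eqref{eq:ids} we have $\chi\Sigma_{jj}\ge w_j^2$, so Cauchy--Schwarz yields
\[
\chi\kappa\ge\sum_ja_jy_j^2\ge(\gamma+\chi)^2/H.
\]
Hence $\kappa\ge\chi/H$. Also, by Jensen's inequality and $z(a)\le H$,
\[
D+\gamma=\sum_ja_j\ln(1+y_j)\le H\ln\Bigl(1+\frac{\gamma+\chi}H\Bigr)\le\gamma+H\ln\Bigl(1+\frac\chi H\Bigr).
\]
Therefore $f:=e^{-D/(2H)}\in(0,1]$ satisfies $f^{-2}\le1+\chi/H$, and
\[
\gen f=f\Bigl(\frac\chi{4H^2}-\frac{\gamma+\kappa}{2H}\Bigr)\le-\frac f{4H}\Bigl(2\gamma+\frac\chi H\Bigr)\le0 .
\]
If $\gamma\ge\Gamma\ge1$, then $2\gamma+\chi/H\ge\gamma+f^{-2}\ge2\sqrt\Gamma/f$, so $\gen f\le-\sqrt\Gamma/(2H)$. Lemma \ref{lem:dynkin} completes the proof.
\end{proof}

\begin{corollary}\label{cor:gap}
If $k=\dim(s)\ge1$, then $\Ex\rho_{k^3}\le26H$.
\end{corollary}
\begin{proof}
At most $k$ faces are visited before $\rho_{k^3}$. Consider the stay in the relative interior of one of them, cut off at $\rho_{k^3}$, and measure depth in that face. A \emph{shallow phase} begins when $\gamma\le k^2$ and no such phase is in progress. It ends when $\gamma=k^2+1$ or when the stay ends.

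During a shallow phase, the cost falls at most $k^2+1$ below its value at the start of the phase. By Lemmas \ref{lem:face} and \ref{lem:z}(a), the conditional expected length of the phase is at most $Hk^{-3}(7+5k^2)\le12H/k$. A further shallow phase requires the cost to rise by $1$, which has conditional probability at most $1/e$ by Lemma \ref{lem:z}(b). So the expected number of shallow phases is at most $2$.

Outside the shallow phases the depth is at least $k^2$. By Lemma \ref{lem:deep}, this accounts for expected time at most $2H/k$. Each stay thus has expected length at most $26H/k$.
\end{proof}

\subsection{Large dimensions}
The noise increases $D(x,r)$, for a fixed reference point $r$, at a rate equal to the current dimension. With a suitable $r$, the range of this function is only logarithmic in the dimension.

\begin{lemma}\label{lem:dim}
Let $k=\dim(s)\ge1$, and suppose $g(s)\le k$. Let $\rho$ be the minimum of $\zeta$ and the first time at which $\dim(x(t))\le k/2$. Then
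\[
\Ex\rho\le8H\ell^2/k,\qquad\text{where }\ell:=2+\ln(2k).
\]
\end{lemma}
\begin{proof}
Take $\lambda$ from Lemma \ref{lem:lewis} and put $r:=s+(H/k)\lambda$, so that $\one^\top r\le2H$. For $x\in F(s)$ with $z(x)\le H$,
\[
x_j\le s_j+\lambda_j\|x-s\|_1\le s_j+2H\lambda_j\le2k\,r_j .
\]
Hence $0\le D(x,r)\le H\ell$. Treating separately the indices with $x_j\ge r_j$ and those with $x_j<r_j$, we also get
\[
\sum_jx_j\ln^2(x_j/r_j)\le H\ln^2(2k)+\one^\top r\le H\ell^2 .
\]
On $\supp x$, the function $D(\cdot,r)$ has gradient $(\ln(x_j/r_j))_j$ and Hessian $X^+$. By \eqref{eq:ids}, Cauchy--Schwarz and $\Sigma\preceq X$, before time $\rho$ we have
\[
\gen D(\cdot,r)\ge\dim(x)-\sigma\sqrt H\,\ell\ge\frac k2-\Bigl(\frac k4+\frac{H\ell^2\sigma^2}k\Bigr).
\]
Lemma \ref{lem:dynkin} for $f=H\ell-D(\cdot,r)$ and Lemma \ref{lem:z}(a) give
\[
\frac k4\,\Ex\rho\le H\ell+\frac{H\ell^2g(s)}k\le2H\ell^2.\qedhere
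\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $s$ is not a vertex. Take $H=M+1$, so that $g\le\Delta+1$ up to time $\zeta$.

As long as the dimension exceeds $\Delta+1$, we can apply Lemma \ref{lem:dim} repeatedly. For each $i\ge0$, at most one application starts from a dimension in $[2^i,2^{i+1})$, and in that application $\ell\le i+4$. Therefore
\[
\Ex\rho_{\Delta+1}\le8H\sum_{i\ge0}(i+4)^22^{-i}=432H .
\]
By Corollary \ref{cor:gap}, we also have $\Ex\rho_{d^3}\le26H$. Applying Corollary \ref{cor:halve} from time $\rho_K$, with $K=\min\{d^3,\Delta+1\}$, we obtain
\begin{equation}\label{eq:capped}
\Ex\zeta\le K_1(M+1)\ln\bigl(2+\min\{d,\Delta\}\bigr)
\end{equation}
for an absolute constant $K_1$.

It remains to remove the ceiling. By Lemma \ref{lem:z}(b), the cost ever reaches $M+i$ with probability at most $e^{-i}$. From the first time it does so, \eqref{eq:capped} applies with $M+i$ and $\Delta+i$ in place of $M$ and $\Delta$. Hence
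\[
\Ex\tau\le K_1\sum_{i\ge0}e^{-i}(M+i+1)\ln\bigl(2+i+\min\{d,\Delta\}\bigr),
\]
which is of the required order. The claims on $\cost(x(\tau))$ follow from Lemma \ref{lem:z}(b) and Fatou's lemma.
\end{proof}

\section{Convergence in cost value}\label{sec:cost}
The potential $\Phi$ keeps the variables of $x^*$ away from zero, but it protects a variable only in proportion to its share of the optimal cost. This is the source of the double exponential in Theorem \ref{thm:cost}.

\begin{proof}[Proof of Theorem \ref{thm:cost}(a)]
In the normalized variables, let $z^*:=z(x^*)$; this is $\opt/T$ in the original ones. Then
\[
\Phi(x)=2\ln\frac z{z^*}+\sum_j\xi_j^*\ln\frac{x_j^*}{x_j}.
\]
Put $\Theta:=\Phi(s)/\eta$, and let $\rho$ be the first time at which $\Phi\ge\Theta$ or $z\le(1+\eps)z^*$. Before $\rho$ the potential is finite, so $x^*-x\in W(x)$. By \eqref{eq:ids}, the first order part of $\gen\Phi$ is
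\[
-\one^\top\Sigma\nabla\Phi=-\frac{2\sigma^2}z+\frac{z^*-z+\sigma^2}{z^*}.
\]
This expression is affine in $\sigma^2\in[0,z]$, with values $1-z/z^*$ and $-1$ at the endpoints. It is therefore at most $-\eps$.

For the second order part, note that each summand of $D(\xi^*,\xi)=\KL(\xi^*,\xi)$ is at most $\Theta$. Hence $\xi_j^*/\xi_j\le e^{1+\Theta/\beta}$ on the support of $x^*$, which has at most $1/\beta$ elements. Using the concavity of $\ln z$, the bound $\Sigma_{jj}\le x_j$, and the assumption on $T$,
\[
\tr(\Sigma\nabla^2\Phi)\le\sum_{j\in\supp x^*}\frac{\xi_j^*}{x_j}\le\frac{e^{1+\Theta/\beta}}{\beta z^*}\le\frac\eps2 .
\]
So $\gen\Phi\le-\eps/2$ before $\rho$. With $t_0:=2\Theta/\eps$, Lemma \ref{lem:dynkin} gives
\[
\Ex\Bigl[\Phi(x(t_0\wedge\rho))+\frac\eps2(t_0\wedge\rho)\Bigr]\le\eta\Theta .
\]
If the cost exceeds $(1+\eps)z^*$ throughout $[0,t_0]$, then $\Theta>0$ and the bracket is at least $\Theta$. This event thus has probability at most $\eta$. Once the cost is at most $(1+\eps)z^*$, by Lemma \ref{lem:z}(b) it later exceeds $(1+2\eps)z^*$ with probability at most $e^{-\eps z^*}\le e^{-6/\eta}\le\eta$.
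\end{proof}

For the converse, we use a very short edge that belongs to the shortest path but initially carries current in the wrong direction.

\begin{proof}[Proof of Theorem \ref{thm:cost}(b)]
We work in the original variables, in which $\gen f=T\tr(\Sigma\nabla^2f)+(q-x)^\top\nabla f$. Let $\delta:=2^{-m}$. One unit of flow is sent from $n_0$ to $n_3$ in the following network.
\[
\begin{array}{c|cccccc}
j&0&1&2&3&4&5\\\hline
\text{edge}&n_1n_2&n_0n_1&n_0n_1&n_0n_2&n_1n_3&n_2n_3\\
c_j&\delta^2&1&9&2&2&1\\
s_j&\delta&1/20&9/20&1/2&1/2-\delta&1/2+\delta
\end{array}
\]
The start is feasible. The shortest path consists of edges $1,0,5$ and has cost $2+\delta^2$, while every path avoiding edge $0$ costs at least $3$. Since $\cost(s)\le7$, we have $\Phi(s)\le2\ln(7/2)+\ln20+\delta^2\ln(1/\delta)=O(1)$. It suffices to show that edge $0$ is deleted with probability $1-O(\delta)$.

In the network without edge $0$, let $R$ be the effective resistance between $n_1$ and $n_2$, and let $V$ be the potential of $n_2$ minus that of $n_1$ under the unit electrical flow. Both are continuous functions of $x':=(x_1,\dots,x_5)>0$ that do not involve $\delta$. At $\bar x':=(\frac1{20},\frac9{20},\frac12,\frac12,\frac12)$ the resistances are $20,20,4,4,2$, so $V=1/5$ and $R=21/5$. Fix a closed ball $\mathcal B\subset\R^5_{>0}$ centered at $\bar x'$ on which $V\ge1/10$ and $R\le5$.

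Let $\rho$ be the first time at which $x_0=0$ or $x'$ reaches the boundary of $\mathcal B$. Before $\rho$, equation \eqref{eq:loop} and Th\'evenin's theorem give
\[
\Sigma_{00}=\frac1{R+\delta^2/x_0}\ge\frac1{5+\delta^2/x_0},\qquad q_0=-V\Sigma_{00}\le-\frac{\Sigma_{00}}{10}.
\]
Define $f$ by $f(0)=0$ and $f'(r)=5+(\delta^2/T)\ln(1+T/r)$. Then $f$ is increasing and concave, and
\[
f'(r)-Tf''(r)\ge5+\frac{\delta^2}{r+T}+\frac{T\delta^2}{r(r+T)}=5+\frac{\delta^2}r .
\]
Consequently,
\[
\gen f(x_0)=(q_0-x_0)f'+T\Sigma_{00}f''\le-\frac{\Sigma_{00}}{10}(f'-Tf'')\le-\frac1{10}.
\]
For $T\ge e^{-1/\delta}$ we have
\[
f(\delta)=5\delta+\frac{\delta^3}T\ln\Bigl(1+\frac T\delta\Bigr)+\delta^2\ln\Bigl(1+\frac\delta T\Bigr)\le5\delta+\delta^2+\delta^2\Bigl(1+\frac1\delta\Bigr)\le8\delta,
\]
so $\Ex\rho\le80\delta$ by Lemma \ref{lem:dynkin}.

For $1\le j\le5$ and $T\le1$, we have $|q_j-x_j|\le2$ and $T\Sigma_{jj}\le x_j/c_j\le1$. Thus $x'(\rho)-x'(0)$ is the sum of a drift term of expected norm $O(\delta)$ and a martingale term of expected squared norm $O(\delta)$. For small $\delta$, the distance from $x'(0)$ to the boundary of $\mathcal B$ is at least half the radius. By Markov's inequality, $x'(\rho)$ lies on that boundary with probability $O(\delta)$. Otherwise $x_0(\rho)=0$.
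\end{proof}

\section{Ties and the unit simplex}\label{sec:ties}
When the cost is constant on the current face, the drift vanishes, and the argument of Lemma \ref{lem:dim} can be sharpened.

\begin{proof}[Proof of Theorem \ref{thm:ties}]
On $F(s)$ we have $z=M$ and, by \eqref{eq:Z}, $\Sigma\one=0$. So $F(s)$ is a polytope and $x(t)$ is a bounded martingale. Put $k:=\dim(s)$. On this face $D(x,s)=\sum_jx_j\ln(x_j/s_j)$ and $\gen D(\cdot,s)=\dim(\cdot)$. Lemma \ref{lem:dynkin}, applied to a constant minus $D(\cdot,s)$, gives
\begin{equation}\label{eq:info}
\Ex\int_0^t\dim(x(t'))\,dt'\le\Ex D(x(t),s).
\end{equation}

\emph{The stopping time.} By convexity, the right side of \eqref{eq:info} is at most the maximum of $\sum_v\pi_vD(v,s)$ over the distributions $\pi$ on the vertices of $F(s)$ that have mean $s$. This is a linear program with $k+1$ independent equations, so some maximizer has at most $k+1$ atoms. Since $\pi_vv\le s$, we have $D(v,s)\le M\ln(1/\pi_v)$. The maximum is therefore at most $M\ln(k+1)$.

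Let $t_i$ be the expected time spent in dimension $i$. Applying the last bound from the first time at which the dimension is at most $h$, we get $\sum_{i=1}^h i\,t_i\le M\ln(h+1)$ for every $h\ge1$. Hence
\[
\Ex\tau=\sum_{i\ge1}t_i=\sum_{h\ge1}\frac1{h(h+1)}\sum_{i=1}^hi\,t_i\le M\sum_{h\ge1}\frac{\ln(h+1)}{h(h+1)}<1.26\,M .
\]
Optional stopping now gives $\Ex\,x(\tau)=s$.

\emph{The dimension.} The concavity of $\Sigma$ implies $\Ex\Sigma(x(t))\preceq\Sigma(s)$. With $S:=\Diag(s)$, it follows that
\[
\Ex\|x(t)-s\|_s^2=2\int_0^t\tr\bigl(S^+\,\Ex\Sigma(x(t'))\bigr)\,dt'\le2kt .
\]
By Jensen's inequality, $D(x,s)\le M\ln(1+\|x-s\|_s^2/M)$. Since the dimension never increases, \eqref{eq:info} yields
\[
t\,\Ex\dim(x(t))\le M\ln(1+2kt/M).
\]
Put $\nu(t):=t\,\Ex\dim(x(t))/M$. Applying this inequality from time $t$, and using Jensen's inequality once more, we get
\[
\nu(2t)\le2\ln(1+2\nu(t)).
\]
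As $2\ln11<5$, the bound $\nu(t)\le5$ implies $\nu(2t)\le5$. It holds for all small $t$, hence for all $t$.

\emph{The simplex.} We recall the classical computation \cite{Lit}. With $\xi=x/M$, we have $\Sigma=M(\Diag(\xi)-\xi\xi^\top)$. The bounded continuous function $f:=-M\sum_j(1-\xi_j)\ln(1-\xi_j)$ vanishes at the vertices, and elsewhere it satisfies $\gen f=-\sum_j\xi_j=-1$. Applying Lemma \ref{lem:dynkin} to $f$ and to $\max f-f$ gives $\Ex\tau=f(s)$. At the uniform point this equals $M(n-1)\ln\frac n{n-1}$.
\end{proof}

\end{document}
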